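# How Far Nonlinear Estimation Can Improve on Fractional Splines for Self-Similar Stable Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fractional splines are the minimum mean-square error (MMSE) estimators of fractional Brownian motion from its integer samples. The underlying innovation model remains self-similar when its Gaussian excitation is replaced by symmetric α-stable white noise, $0<\alpha<2$. The error of every linear interpolator then has an infinite moment of order α. We determine how many moments a nonlinear estimator can gain. We assume that the whitening operator has noninteger order $\gamma>1$, that the Hurst exponent is not an integer, and that the measurement noise, if any, is independent of the signal and has moments of all orders. We prove that a value of the process between the samples can be estimated with finite $p$th-moment error if and only if**
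$$p<\min_{K\in\mathbb N,\ 2K>\gamma}\ \frac{K\,((2K-1)\alpha+1)}{2K-\gamma}.$$
**In particular, the MMSE is finite whenever $\alpha\ge1$, although the process has infinite variance. The lower bound comes from clusters of $K$ large impulses near the estimation point. For averages against smooth, compactly supported test functions, the error can be given finite moments of all orders.**

***Index Terms*—Fractional splines, linear fractional stable motion, lower bounds, MMSE estimation, nonlinear interpolation, self-similar processes, super-resolution.**

## I. Introduction

Blu and Unser [1] described fractional Brownian motion (fBm) as a solution of $\partial_\tau^\gamma x=W$, where $\partial_\tau^\gamma$ is a fractional derivative and $W$ is Gaussian white noise. For Hurst exponents $H<1$, they showed that the posterior mean given noisy integer samples is a fractional spline. For every noninteger $H$, they showed that a smoothing spline is the best linear estimator that reproduces the appropriate polynomials. Unser [2] has since established the MMSE property of splines for a broad class of Gaussian processes, including higher order fBm, observed through finitely many measurements.

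Self-similarity does not require Gaussianity. Symmetric α-stable white noise is also scale invariant, and the same equation then generates linear fractional stable motion [3] and its higher order versions [4]. These processes have infinite variance, so their linear estimators are designed by other criteria, such as the scale of the error [5]. For first-order systems with symmetric stable excitation, Amini *et al.* [6] proved that the Bayesian interpolator is still a linear spline estimator. One might therefore expect that little can be gained by abandoning linearity, and that mean-square estimation is out of reach.

It is known that conditioning can create moments. Under a condition on the spectral measure, one component of a bivariate stable vector has conditional moments of orders below $2\alpha+1$ given the other [3, Th. 5.1.3]. Fries [7] applied this to noncausal time series. Such results concern almost every fixed observation, and they do not make the risk finite once it is averaged over the observations.

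The aim of this paper is to find the exact number of moments that the interpolation error can have for fractional stable motions. To our knowledge, neither this number nor the finiteness of the MMSE has been obtained before. The gain over splines comes from the nonlocality of the fractional derivative. A large impulse in $W$ leaves a trace on infinitely many samples, so its contribution can be identified, much as in sampling at a finite rate of innovation [8]. The gain is limited by the difficulty of resolving nearby impulses. In deterministic super-resolution, a cluster of $K$ impulses of width λ amplifies noise by $\lambda^{-(2K-1)}$ [9], [10]. We borrow the extremal perturbation from that theory. We then show that it can be hidden from the entire infinite sequence of noise-free samples, and that no arrangement of impulses, on any number of scales, gives a worse exponent.

Section II specifies the model. Section III gives three results on what the samples reveal about a few impulses. Section IV contains the estimation theorems. The longer proofs are in the appendices.

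## II. Self-Similar Stable Processes

### A. Innovation Model

Throughout the paper, we assume that
$$0<\alpha<2,\qquad d:=\gamma-1\in(0,\infty)\setminus\mathbb N,\qquad H:=d+1/\alpha\notin\mathbb N,\tag{1}$$
and we put $N=\lfloor H\rfloor$. Here α is the stability index, whereas in [1] it denotes a spline degree.

For $\tau\in\mathbb R$, the operator $\partial_\tau^\gamma$ has frequency response $|\omega|^\gamma e^{j\pi\tau\,\mathrm{sgn}\,\omega}$. Its Green function is
$$\psi(t)=b_+t_+^d+b_-t_-^d,\qquad b_\pm=\frac{\sin(\pi(\gamma/2\pm\tau))}{\Gamma(\gamma)\sin(\pi\gamma)},$$
where $t_\pm=\max(\pm t,0)$. The coefficients cannot both vanish. Time reversal exchanges them, so we assume that $b_+\neq0$.

Let $W$ be the white noise with characteristic form $\mathcal E\{e^{-j\langle W,f\rangle}\}=\exp(-\int|f|^\alpha)$. With the boundary conditions of [1] at the origin, the process is
$$x(t)=\langle W,h_t\rangle,\qquad h_t(u)=\psi(t-u)-\sum_{r=0}^N\frac{t^r}{r!}\psi^{(r)}(-u).\tag{2}$$
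The kernel $h_t$ is in $L_\alpha$ because $N<H<N+1$, and $x$ is self-similar with exponent $H$. For $H<1$, these are the linear fractional stable motions with continuous paths [3].

If μ is a finite combination of Dirac masses and of densities in $C_c^\infty$, we set
$$\langle x,\mu\rangle=\Big\langle W,\int h_t\,\mu(dt)\Big\rangle,\qquad f_\mu(u)=\int\psi(t-u)\,\mu(dt).$$
We call μ *admissible* if it annihilates the polynomials of degree at most $N$. In that case,
$$\langle x,\mu\rangle=\langle W,f_\mu\rangle,\qquad |f_\mu|\le C_\mu w,\qquad w(u):=(1+|u|)^{d-N-1}.\tag{3}$$
Note that $w\le1$ and $w\in L_\alpha\cap L_2$. We write $\Delta_k$ for the $(N+1)$th finite difference on $k,\dots,k+N+1$. It is an admissible measure, and we put $f_k=f_{\Delta_k}$.

### B. Impulse Representations

We use two standard series representations of $W$ [3, Ch. 3]. The first is
$$\langle W,f\rangle=\sum_i a_if(u_i),\tag{4}$$
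where the *impulses* $(u_i,a_i)$ form a Poisson process of intensity $c_\alpha|a|^{-1-\alpha}du\,da$. The sum is a limit in probability of truncations that are symmetric in $a$. The second, valid in law, is
$$\langle W,f\rangle=\sum_i s_i\xi_if(u_i).\tag{5}$$
Here the $(u_i,s_i)$ form a Poisson process of intensity $c'_\alpha s^{-1-\alpha}du\,ds$ on $\mathbb R\times(0,\infty)$, and the $\xi_i$ are independent standard Gaussian variables.

### C. Measurements

We observe $Y=\{y[k]=x(k)+n[k]\}_{k\in\mathbb Z}$. The noise is independent of $W$, and each $n[k]$ has finite moments of all orders. This covers both $n=0$ and the stationary Gaussian noise of [1].

An *estimator* is any measurable function of $Y$. It is *linear* if it is a limit in probability of finite linear combinations of the $y[k]$. Spline estimators are linear whenever their defining series converge.

The letters $C$ and $c$ denote positive constants that may change from line to line.

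## III. What the Samples Reveal About a Few Impulses

### A. Smooth Functionals Are Determined Stably

We wish to estimate $\langle x,\mu\rangle$, where μ is either $\delta_{t_0}$ or a density in $C_c^\infty$. Choose an integer $T$ such that μ is supported in $(-T+1,T-1)$. Fix a smooth cutoff $0\le\chi\le1$ that is supported in $(-\frac12,\frac12)$ and equals one near zero.

Given integers $m\ge1$ and $\rho>N$, define the *blocks*
$$I_l=\{k\in\mathbb Z:|k-T_l|\le\rho\},\qquad T_l=T+2l(\rho+1),\qquad l=1,\dots,m+1.$$
A block $I_l$ is *free* for a measure ν if ν has no atom in $(T_l-\rho-1,T_l+\rho+1)$. These intervals are disjoint, so a measure with at most $m$ atoms has a free block. For a block $I$, let $\mu_I$ be the admissible measure obtained by subtracting from μ a measure on the first $N+1$ points of $I$.

*Proposition 1:* For each $m$, one can choose ρ so that the following holds. Let ν be a real combination of at most $m$ Dirac masses, with $|\langle\nu,f_k\rangle|\le1$ whenever $\Delta_k$ is carried by a block. Let $I$ be a free block. Then, with constants independent of ν:

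a) $|\langle\nu,g\rangle|\le C_g$ for every $g\in C_c^\infty(-T,T)$;

b) $|\langle\nu,f_{\mu_I}\rangle|\le C$ if μ is a smooth density;

c) $|\langle\nu,f_{\mu_I}-(\chi\psi)(t_0-\cdot)\rangle|\le C$ if $\mu=\delta_{t_0}$.

The proof is in Appendix I. The atoms need not be separated, and their positions and amplitudes need not be bounded. The hypothesis $d\notin\mathbb N$ is essential here.

### B. The Singular Part

Proposition 1 leaves only the singularity of ψ at $t_0$ uncontrolled. Its effect is governed by
$$\kappa=\min_{K\in\mathbb N,\ 2K-1>d}\kappa_K,\qquad \kappa_K=\frac{K((2K-1)\alpha+1)}{2K-1-d}.\tag{6}$$
Since $\kappa_K>K\alpha$, the minimum is attained and $\kappa>\alpha$.

In (4), a large impulse of size at least $|a|$ occurs within distance $|y|$ of $t_0$ with probability of order $|y||a|^{-\alpha}$. Accordingly, for $\nu=\sum_ja_j\delta_{y_j}$ with $0<|y_j|\le\frac12$, we define
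$$\mathrm{cost}(\nu)=\sum_j\big(\alpha\log^+|a_j|+\log(1/|y_j|)\big).$$

*Proposition 2:* Let ν and $\nu'$ be two such measures with at most $m$ atoms in total. If $|\langle\nu-\nu',y^r\rangle|\le1$ for $0\le r<m$, then
$$|\langle\nu-\nu',\psi\rangle|\le C_m\exp\big(\max\{\mathrm{cost}(\nu),\mathrm{cost}(\nu')\}/\kappa\big).$$

This inequality is proved in Appendix II.

### C. Small Smooth Perturbations Are Hidden

The last result goes in the opposite direction. Let $F$ be the space of finite linear combinations of the sample kernels $h_k$, $k\in\mathbb Z$.

*Proposition 3:* Let $J\subset\mathbb R\setminus\mathbb Z$ be a compact interval of positive length, and let $r\ge0$ be an integer. There is an $\varepsilon_0>0$ with the following property. If a linear form $v$ on $F$ satisfies $|v(f)|\le\varepsilon_0\|f\|_{C^r(J)}$, then the laws of $\{x(k)\}_{k\in\mathbb Z}$ and $\{x(k)+v(h_k)\}_{k\in\mathbb Z}$ are within total variation distance $1/4$.

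No measurement noise is involved, because the other impulses of $W$ do the masking. See Appendix III for the proof.

## IV. Optimal Estimation of Stable Fractal Signals

### A. Point Values

*Theorem 1:* Assume (1) and the measurement model of Section II-C. Let $t_0\notin\mathbb Z$, and let κ be given by (6).

a) There are $c,M_0>0$ such that every estimator $\tilde x$ satisfies
$$P(|x(t_0)-\tilde x|>M)\ge cM^{-\kappa},\qquad M\ge M_0.$$

b) A posterior median $\tilde x_{\rm med}$ of $x(t_0)$ satisfies
$$P(|x(t_0)-\tilde x_{\rm med}|>M)=M^{-\kappa+o(1)},\qquad M\to\infty.$$

Consequently, for $p>0$, some estimator has $\mathcal E\{|x(t_0)-\tilde x|^p\}<\infty$ if and only if $p<\kappa$.

Part b) is proved in Appendix IV and part a) in Appendix V. The comparison with splines follows.

*Corollary 1:* Under the same hypotheses, every linear estimator has $\mathcal E\{|x(t_0)-\tilde x|^\alpha\}=\infty$. The MMSE over all estimators is finite if and only if $\kappa>2$, and this holds whenever $\alpha\ge1$.

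*Proof:* The kernel $h_{t_0}$ is at a positive $L_\alpha$ distance from $F$. Otherwise, $x(t_0)$ would be a function of the noise-free samples, contrary to Theorem 1a). The error of a finite linear combination is therefore a symmetric α-stable variable $S$, whose scale is bounded below, plus an independent term. Its modulus is at least $M$ with probability at least $\frac12P(|S|\ge M)\ge cM^{-\alpha}$, for $M\ge1$. This bound passes to limits in probability, which proves the first claim.

The criterion $\kappa>2$ is the case $p=2$ of Theorem 1. If $\alpha\ge1$, then $\kappa_K>K\alpha\ge2$ for $K\ge2$, while $\kappa_1=(\alpha+1)/(1-d)>2$ whenever $K=1$ is allowed. ∎

When $\kappa>2$, the MMSE estimator is the posterior mean, $\tilde x_{\rm med}+\mathcal E\{x(t_0)-\tilde x_{\rm med}\mid Y\}$. Table I lists some values of κ.

**TABLE I. Critical Moment Order of the Interpolation Error**

| α | γ | $H$ | Linear estimators | All estimators (κ) | Minimizing $K$ |
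|---|---|---|---|---|---|
| 3/2 | 5/4 | 11/12 | 3/2 | 10/3 | 1 |
| 3/2 | 3/2 | 7/6 | 3/2 | 22/5 | 2 |
| 1 | 3/2 | 3/2 | 1 | 16/5 | 2 |
| 1 | 5/2 | 5/2 | 1 | 36/7 | 3 |
| 1/2 | 5/4 | 9/4 | 1/2 | 20/11 | 2 |

Several features of the theorem deserve mention.

1) With Cauchy excitation ($\alpha=1$), the variable $x(t_0)$ has no mean, yet it can be estimated with finite mean-square error.

2) The exponent depends neither on τ nor on the measurement noise.

3) The minimizing cluster size changes with the order, so that κ is a piecewise rational function of $(\alpha,\gamma)$. For example, $\kappa_2$ falls below $\kappa_1$ when $d>(3\alpha-1)/(5\alpha+1)$.

4) For each fixed $p<\kappa$, the proof uses only the finitely many samples in the blocks. Since $T$ may be increased at will, these samples can all be arbitrarily far from $t_0$. The constants depend on this choice.

### B. Averages Against Test Functions

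In the distributional formulation of [1], a process is accessed through test functions. For such targets, the obstruction in Theorem 1 disappears.

*Theorem 2:* Assume (1) and the measurement model of Section II-C, and let $\phi\in C_c^\infty(\mathbb R)$. A posterior median $\tilde x_{\rm med}$ of $\langle x,\phi\rangle$ satisfies
$$\mathcal E\{|\langle x,\phi\rangle-\tilde x_{\rm med}|^p\}<\infty\qquad\text{for every }p>0.$$

The proof is in Appendix IV. The result holds however small α is, and the support of φ need not contain any sampling point.

## V. Conclusion

For the self-similar stable processes satisfying (1), we have found the critical moment order of the interpolation error. It is α for linear estimators, κ for unrestricted estimators, and infinite if the point value is replaced by a smooth local average. The MMSE problem posed in [1] therefore remains meaningful for many processes of infinite variance, but no linear estimator solves it.

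Our results do not cover integer γ, integer $H$, or $\gamma<1$. We have not removed the factor $M^{o(1)}$ from Theorem 1b), and we do not give a fast algorithm for the optimal estimator.

## Appendix I: Proof of Proposition 1

*a) Step 1—Counting zeros:* Consider a function
$$\sum_{j=1}^{L}Q_j(z)\prod_{i=1}^m(1+v_iz)^{e_{ij}},\qquad\deg Q_j\le D,$$
with real coefficients and exponents, on an interval where all $1+v_iz>0$. Unless it vanishes identically, its number of zeros is bounded in terms of $L$, $D$, and $m$ alone.

This follows by the classical division and differentiation argument (cf. [11]). The case $L=1$ is clear. For $L>1$, divide by the last product and differentiate $D+1$ times. The result has the same form, with $L-1$ terms and degrees at most $D+m(D+1)$. If it vanishes identically, the quotient was a nonzero polynomial of degree at most $D$. Otherwise, induction and Rolle's theorem apply.

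We choose $\rho>N$ so that $2\rho+1$ exceeds the bound for $L=m+1$ and $D=N+m$.

*b) Step 2—Injectivity:* Let $I=I_l$ be the free block, and put $V=[-\frac1{\rho+1},\frac1{\rho+1}]$. The substitution $v=1/(T_l-u)$ maps $\{|u-T_l|\ge\rho+1\}$ onto $V\setminus\{0\}$. Call a function $g$ *regular*, with *symbol* $G$, if on this set
$$g(u)=\psi(T_l-u)\,v^{N+1}G(v),\qquad G\in C^\infty(V).$$
For $t\in I$, we have $\psi(t-u)=\psi(T_l-u)(1+(t-T_l)v)^d$. Hence, if $\Delta_k$ is carried by $I$, then $f_k$ is regular, with symbol
$$G_k(v)=\int R(t-T_l,v)\,\Delta_k(dt),\qquad R(z,v)=\sum_{r>N}\binom dr z^rv^{r-N-1}.$$

Let Λ be a nonzero combination of evaluations of derivatives of order less than $m$ at points $v_1,\dots,v_m\in V$. We claim that $\Lambda G_k\ne0$ for some such $k$.

Put $\Phi(z)=\Lambda R(z,\cdot)$ for $|z|<\rho+1$. No coefficient $\binom dr$ vanishes, and Λ does not annihilate all polynomials. Thus Φ is not a polynomial of degree at most $N$. If all $\Lambda G_k$ were zero, Φ would nevertheless agree with such a polynomial $Q$ at the $2\rho+1$ integers $|z|\le\rho$. Now, $v^{N+1}R(z,v)$ is $(1+zv)^d$ minus its Taylor polynomial of degree $N$. Differentiating in $v$, and using the series when $v_j=0$, we obtain
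$$\Phi(z)-Q(z)=Q_0(z)+\sum_{j=1}^mQ_j(z)(1+v_jz)^{d-m},\qquad\deg Q_j\le N+m.$$
This nonzero function has too many zeros by Step 1, which proves the claim.

*c) Step 3—Uniformity:* Write $G[v_1,\dots,v_i]$ for a divided difference, with repeated nodes allowed. The function
$$(v_1,\dots,v_m,\beta)\longmapsto\max_k\Big|\sum_{i=1}^m\beta_i\,G_k[v_1,\dots,v_i]\Big|$$
is continuous on the compact set $V^m\times\{\beta\in\mathbb R^m:|\beta|=1\}$. The functional $G\mapsto\sum_i\beta_iG[v_1,\dots,v_i]$ is never zero there, as one sees by testing it on $v^{i-1}$ for the least $i$ with $\beta_i\ne0$. By Step 2, the displayed function has a positive minimum.

Let $\nu=\sum_{j=1}^m a_j\delta_{u_j}$, padded with zero amplitudes if necessary, and put $v_j=1/(T_l-u_j)$. Newton's interpolation formula provides a vector β such that
$$\langle\nu,g\rangle=\sum_i\beta_iG[v_1,\dots,v_i]$$
for every regular $g$ with symbol $G$. The hypothesis on the $f_k$ forces $|\beta|\le C$. Therefore,
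$$|\langle\nu,g\rangle|\le C\|G\|_{C^m(V)}.$$

*d) Step 4—The three cases:* It remains to check that the functions in a)–c) are regular. For a), this is immediate, since $\psi(T_l-u)=b_+(T_l-u)^d\neq0$ on $[-T,T]$. For the other two, note that
$$f_{\mu_I}(u)=\frac{\psi(T_l-u)}{b_+}\int\psi(1+(t-T_l)v)\,\mu_I(dt).$$
For $v>0$, this is homogeneity. For $v<0$, it holds because $u$ lies to the right of the support of $\mu_I$, so that $1+(t-T_l)v>0$.

The integral is smooth for $v<0$ and analytic near $v=0$. It vanishes there to order at least $N+1$ by admissibility. For $v>0$, it is smooth in case b). In case c), the only singularity is at $u=t_0$, and subtracting $(\chi\psi)(t_0-u)$ removes it. ∎

## Appendix II: Proof of Proposition 2

List the atoms of ν and of $-\nu'$ together as $(y_j,a_j)$, allowing repeated positions.

*a) Step 1—Reduction to one dyadic term:* A smooth dyadic partition of unity gives
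$$\psi(y)=\sum_{\lambda\in\{1,1/2,1/4,\dots\}}\lambda^d\,\theta(y/\lambda),\qquad0<|y|\le\tfrac12,$$
where θ is a fixed smooth function that vanishes outside $\frac14<|y|<1$. At most $2m$ terms are nonzero at any of the atoms. It is therefore enough to bound $\lambda^dA$ for one λ, where
$$A=|\langle\nu-\nu',\theta(\cdot/\lambda)\rangle|>0.$$
Put $L=\log(1/\lambda)$, $R_j=\max(|y_j|,\lambda)$, and $\ell_j=\log(1/R_j)\in[0,L]$. Give the index 1 to an atom of largest modulus among those in $|y|\le\lambda$. Then $A\le C|a_1|$ and $\ell_1=L$.

*b) Step 2—Interpolation:* For a set $S$ of indices containing 1, define
$$P_S(\ell)=\sum_{j\in S\setminus\{1\}}(\ell_j-\ell)_+.$$
There is a polynomial $p_S$ of degree less than $|S|$ that agrees with $\theta(\cdot/\lambda)$ at the $y_j$, $j\in S$, and satisfies
$$|p_S(y)|\le C\prod_{j\in S\setminus\{1\}}\max(1,|y|/R_j),\qquad y\in\mathbb C.\tag{7}$$

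To construct it, let $q(y)=\prod(1-y/y_j)$, the product being over the $j\in S$ with $|y_j|>2\lambda$. On $|y|\le\lambda$, we have $q\ge2^{-m}$. Hence $\theta(y/\lambda)/q(y)$, extended by zero, has bounded $C^m$ norm in the variable $y/\lambda$. Its Lagrange interpolant at the remaining positions of $S$ has bounded coefficients in that variable, by Newton's formula. Multiplying this interpolant by $q$ gives $p_S$ and (7).

By Cauchy's estimate on $|y|=1$, the coefficients of $p_S$ are at most $Ce^{P_S(0)}$ in modulus. The moment hypothesis thus gives $|\langle\nu-\nu',p_S\rangle|\le Ce^{P_S(0)}$. For $i\notin S$, (7) gives $|\theta(y_i/\lambda)-p_S(y_i)|\le Ce^{P_S(\ell_i)}$. So there is a constant $C_0$ such that $A\le C_0|a_1|$ and, for every $S$,
$$A\le C_0\max\Big\{e^{P_S(0)},\ \max_{i\notin S}|a_i|e^{P_S(\ell_i)}\Big\}.\tag{8}$$

*c) Step 3—Selection of costly atoms:* Put $E=\log(A/C_0)$. If $E\le0$, there is nothing to prove. Otherwise, start with $S=\{1\}$. As long as $P_S(0)<E$, (8) provides an index $i\notin S$ with $\log|a_i|\ge E-P_S(\ell_i)$, and we add it to $S$. Since $P_S$ increases with $S$, the final set satisfies
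$$P_S(0)\ge E,\qquad\log|a_j|\ge E-P_S(\ell_j)\quad(j\in S).$$

Since $P_S(L)=0$, there is an $\ell^*\in[0,L)$ with $P_S(\ell^*)=E$. Keep the atoms of $S$ with $\ell_j\ge\ell^*$, and renumber them so that
$$L=\ell_1\ge\dots\ge\ell_r\ge\ell_{r+1}:=\ell^*.$$
Put $w_i=\ell_i-\ell_{i+1}$. On $(\ell_{i+1},\ell_i)$, the slope of $P_S$ is $-(i-1)$. It follows that
$$E=\sum_{i=1}^r(i-1)w_i,\qquad\log|a_j|\ge\sum_{i=j}^r(i-1)w_i,\qquad\log\frac1{|y_j|}\ge\sum_{i=j}^rw_i.$$

Define $\Omega_i=((i-1)\alpha+1)w_i$ and
$$g(i)=\frac{i-1-d}{(i-1)\alpha+1}=\frac1\alpha-\frac H{(i-1)\alpha+1}.$$
Among the first $i$ atoms, let $k_i$ come from ν and $k_i'=i-k_i$ from $\nu'$. Using $L\ge\sum_iw_i$ and $d>0$, we obtain
$$\log\frac{\lambda^dA}{C_0}\le\sum_ig(i)\Omega_i,\qquad\mathrm{cost}(\nu)\ge\sum_ik_i\Omega_i,\qquad\mathrm{cost}(\nu')\ge\sum_ik_i'\Omega_i.\tag{9}$$

*d) Step 4—Concavity:* By (9), it suffices to find $\vartheta\in[0,1]$ such that
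$$\kappa g(i)\le\vartheta k_i+(1-\vartheta)k_i',\qquad1\le i\le r.\tag{10}$$
The function $g$ is increasing and concave on $[1,\infty)$. The concave function $e(i)=\kappa g(i)-i/2$ is negative at $i=1$. By (6), it is nonpositive at every positive even integer. If $e(i)\le0$ for all $i\le r$, take $\vartheta=1/2$.

Otherwise, $e_0:=e(i_0)>0$ for some odd $i_0$ with $3\le i_0\le r$. Since $e(i_0\pm1)\le0$, concavity gives
$$e(i)\le e_0(1-|i-i_0|)$$
for all integers $i\ge1$. Moreover, $\kappa g(i_0)\le\kappa g(i_0+1)\le(i_0+1)/2$, so $e_0\le1/2$.

Because $i_0$ is odd, we may assume that $k_{i_0}-k'_{i_0}\ge1$, exchanging ν and $\nu'$ if necessary. The difference $k_i-k_i'$ changes by one at each step, so it is at least $1-|i-i_0|$. Hence $e(i)\le e_0(k_i-k_i')$. This is (10) with $\vartheta=\frac12+e_0$. ∎

## Appendix III: Proof of Proposition 3

We use representation (5) and put $Q(f)=\sum_is_i^2f(u_i)^2$. Almost surely, $Q$ is finite on $F$, because each $h_k$ is in $L_\alpha$. The $u_i$ are dense, so $Q^{1/2}$ is a norm on $F$. We shall prove that, for an almost surely finite random variable $Z$,
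$$\|f\|_{C^r(J)}\le Z\,Q(f)^{1/2},\qquad f\in F.\tag{11}$$
The first two steps follow the oscillation method of nonuniform sampling [12].

*a) Step 1—Regularity of splines:* Let $F_0\subset F$ consist of the functions $f=\sum_k\sigma_k\psi(k-\cdot)$ for which $\sum_k\sigma_k\delta_k$ is finitely supported and admissible. This subspace has finite codimension, and $F_0\subset L_2\cap L_\infty$ by (3). Define
$$\|f\|_*=\sup_u|f(u)|(1+|u|)^{-1/2}.$$

Choose $\phi_0\in C_c^\infty(-1,1)$ with $\phi_0(0)=1$. The function $\partial_\tau^\gamma\phi_0$ is bounded and is $O(|u|^{-\gamma-1})$, since the kernel of the operator is homogeneous of degree $-\gamma-1$. Parseval's identity gives
$$\int f(u)\,\partial_\tau^\gamma\phi_0(u-k)\,du=\sum_l\sigma_l\phi_0(l-k)=\sigma_k.$$
Therefore, $|\sigma_k|\le C\|f\|_*(1+|k|)^{1/2}$.

Let $\phi_1$ be an even Schwartz function whose Fourier transform equals one near zero, and put $\psi_1=\psi-\phi_1*\psi$. This function is continuous, and it is smooth away from zero. It decays rapidly at infinity together with its derivatives, because all moments of $\phi_1$ of positive order vanish. From
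$$f=\phi_1*f+\sum_k\sigma_k\psi_1(k-\cdot),$$
we deduce that $\|f\|_{C^r(J)}\le C\|f\|_*$. We also deduce that, for some fixed $\varepsilon\in(0,1)$ and all $f\in F_0$,
$$|f(u)-f(u')|\le\tfrac12\|f\|_*(1+|u|)^{1/2}\qquad\text{if }|u-u'|\le\varepsilon.\tag{12}$$

*b) Step 2—Inequality (11) on $F_0$:* Let $(u_{(l)},s_{(l)})$ be the Poisson point with the largest $s$ among those with $u\in[l\varepsilon,(l+1)\varepsilon)$. By (12),
$$\|f\|_*\le C\sup_l|f(u_{(l)})|(1+|l|)^{-1/2}.$$
The probabilities $P(s_{(l)}\le(1+|l|)^{-1/2})=\exp(-c(1+|l|)^{\alpha/2})$ are summable. By the Borel–Cantelli lemma, $\inf_ls_{(l)}(1+|l|)^{1/2}>0$ almost surely. Since $s_{(l)}|f(u_{(l)})|\le Q(f)^{1/2}$, (11) holds on $F_0$.

*c) Step 3—Extension to $F$:* Fix a realization, and complete $F$ in the norm $Q^{1/2}$. Let $\mathcal R:F\to C^r(J)$ be the restriction map. Extend $\mathcal R|_{F_0}$ by continuity to the closure of $F_0$, and by zero on its orthogonal complement. This gives a bounded operator $\tilde{\mathcal R}$, and $\mathcal R-\tilde{\mathcal R}$ has finite rank on $F$.

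If (11) failed, there would be $f^{(l)}\in F$ with $Q(f^{(l)})\to0$ and $\|f^{(l)}\|_{C^r(J)}=1$. Then $\tilde{\mathcal R}f^{(l)}\to0$. By the finite rank property, a subsequence of $\mathcal Rf^{(l)}$ would converge in $C^r(J)$ to a function of norm one. This function would vanish at every $u_i\in J$, which is impossible because these points are dense. This proves (11). The best constant $Z$ is measurable, being a supremum over rational combinations of the $h_k$.

*d) Step 4—Gaussian shift:* Condition on the $(u_i,s_i)$. By (11) and the Riesz representation theorem,
$$v(f)=\sum_i\beta_is_if(u_i),\qquad\|\beta\|_{\ell_2}\le\varepsilon_0Z.$$
Adding $v(h_k)$ to every $x(k)$ amounts to replacing $\xi_i$ by $\xi_i+\beta_i$. This changes the conditional law by at most $\|\beta\|_{\ell_2}$ in total variation. The unconditional distance is thus at most $\mathcal E\{\min(1,\varepsilon_0Z)\}$, which tends to zero with $\varepsilon_0$. ∎

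## Appendix IV: Proof of Theorems 1b) and 2

Put $X=\langle x,\mu\rangle$. Take two copies of the impulses and the noise that are conditionally independent given $Y$, and mark the second with primes. Each copy has the original law, and both produce the same $Y$. Given $Y$, the variable $X'$ lies weakly on either side of the median with probability at least $1/2$. Hence,
$$P(|X-\tilde x_{\rm med}|>M)\le2P(|X-X'|>M).\tag{13}$$

*a) Step 1—A likely event:* Fix $q>0$ and $\eta\in(0,1)$. Let $M\ge1$ and $B=M^\eta$. Call an impulse *large* if $|a|w(u)>B$, and let $\nu=\sum a_i\delta_{u_i}$ be the sum over the large impulses. Their number is Poisson with mean $CB^{-\alpha}$. Choose an integer $m_0\ge q/(\eta\alpha)$. The probability of more than $m_0$ large impulses is then $O(M^{-q})$.

Take the blocks of Proposition 1 for $m=2m_0$. Let $f$ be one of the finitely many associated kernels $f_k$ and $f_{\mu_I}$. The remainder $S(f)=\langle W,f\rangle-\langle\nu,f\rangle$ is symmetric. By (3), its cumulant of even order $r$ is at most
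$$C_r\iint_{|a|w(u)\le B}|a\,w(u)|^r\,|a|^{-1-\alpha}\,da\,du\le C_rB^{r-\alpha}.$$
Thus $\mathcal E\{|S(f)|^r\}\le C_rB^r$, and $P(|S(f)|>B^2)\le C_rB^{-r}$ for every even $r$.

Let $\mathcal G$ be the event that there are at most $m_0$ large impulses, that all these remainders are at most $B^2$ in modulus, and that $|n[k]|\le B^2$ on the blocks. Then $P(\mathcal G^c)=O(M^{-q})$.

*b) Step 2—Comparison of the copies:* On $\mathcal G\cap\mathcal G'$, the equality of the measurements gives
$$|\langle\nu-\nu',f_k\rangle|\le CB^2$$
whenever $\Delta_k$ is carried by a block. Proposition 1 therefore applies to $(\nu-\nu')/(CB^2)$. Let $I$ be a free block. Since $\mu-\mu_I$ is carried by $I$, the equality of the measurements also gives
$$X-X'=\langle\nu-\nu',f_{\mu_I}\rangle+O(B^2).\tag{14}$$

If μ is smooth, Proposition 1b) yields $|X-X'|\le CB^2$. Taking $\eta=1/2$, we get $P(|X-X'|>CM)=O(M^{-q})$. Since $q$ is arbitrary, (13) proves Theorem 2.

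*c) Step 3—Point values:* Let $\mu=\delta_{t_0}$. Define
$$\nu_0=\frac1{C_1B^2}\sum_{\text{large }i}a_i\,\chi(t_0-u_i)\,\delta_{t_0-u_i},$$
omitting zero terms, and define $\nu_0'$ likewise. By Proposition 1a), we can choose $C_1\ge1$ so that $\nu_0-\nu_0'$ satisfies the moment hypothesis of Proposition 2 on $\mathcal G\cap\mathcal G'$. Large impulses have $|a|>1$, so
$$\mathrm{cost}(\nu_0)\le\Theta:=\sum_{|u_i-t_0|\le1/2,\ |a_i|>1}\log\frac{|a_i|^\alpha}{|u_i-t_0|}.$$
For $0<\vartheta<1$, the exponential formula for Poisson processes gives
$$\log\mathcal E\{e^{\vartheta\Theta}\}=c_\alpha\int_{|y|\le1/2}\int_{|a|>1}\big(|a|^{\alpha\vartheta}|y|^{-\vartheta}-1\big)\frac{da\,dy}{|a|^{1+\alpha}}<\infty.$$
Hence $P(\Theta>\kappa\log M)=O(M^{-\vartheta\kappa})$.

Suppose that $\mathcal G\cap\mathcal G'$ occurs and that $\Theta,\Theta'\le\kappa\log M$. Proposition 2 gives $|\langle\nu_0-\nu_0',\psi\rangle|\le CM$. By (14) and Proposition 1c), $|X-X'|\le CB^2M$. With $q=\kappa$, we conclude that
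$$P(|X-X'|>CM^{1+2\eta})=O(M^{-\vartheta\kappa}).$$
Here η may be arbitrarily small and ϑ arbitrarily close to one. Together with (13), this gives the upper bound in Theorem 1b). The matching lower bound is part a). ∎

## Appendix V: Proof of Theorem 1a)

Our constants will not depend on the estimator. By conditioning on the independent noise, we may therefore assume that $n=0$. Let $K$ attain the minimum in (6), and put $r=2K-1>d$. Let $J\subset\mathbb R\setminus\mathbb Z$ be a compact interval with $t_0$ in its interior.

*a) Step 1—Pairs of clusters:* We perturb the last moment of a cluster, as in [9], [10]. For $z=(y_j,a_j)_{j=1}^K$, put $\nu_z=\sum_ja_j\delta_{y_j}$. The moment map
$$z\longmapsto(\langle\nu_z,y^i\rangle)_{i=0}^r$$
has a nonsingular Jacobian at $(y_j,a_j)=(j,1)$, namely a confluent Vandermonde matrix. It is thus a diffeomorphism on a neighborhood of some product $D=D_1\times\dots\times D_K$ of small, disjoint, compact rectangles in $(0,\infty)^2$ centered at these points.

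In moment coordinates, differentiate $\nu_z$ with respect to the last moment. The result is a combination of values and first derivatives at the $y_j$. It annihilates $1,\dots,y^{r-1}$ and takes the value one on $y^r$, so it is the divided difference at $y_1,y_1,\dots,y_K,y_K$. On $y^d$, its value is $\binom dr\zeta^{d-r}$ for some $\zeta\in[y_1,y_K]$. This has constant sign and is bounded away from zero on $D$.

Choose a small ball $U$ of moment vectors and a small fixed increment of the last moment, such that all intermediate translates of $U$ stay in the image of $D$. For $z$ with moments in $U$, let $z^+$ be the incremented point. Then
$$\langle\nu_{z^+}-\nu_z,y^i\rangle=0\quad(0\le i<r),\qquad|\langle\nu_{z^+}-\nu_z,y^d\rangle|\ge c.\tag{15}$$

*b) Step 2—Rescaling:* For small $\lambda>0$, put $A=\varepsilon\lambda^{-r}$ and
$$\nu_z^\lambda=\sum_jAa_j\,\delta_{t_0-\lambda y_j}.$$
Taylor's formula at $t_0$ and (15) give
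$$|\langle\nu^\lambda_{z^+}-\nu^\lambda_z,f\rangle|\le C\varepsilon\|f\|_{C^r(J)}.\tag{16}$$
Fix $\varepsilon>0$ so that $C\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ comes from Proposition 3.

Write $X_z=\langle\nu_z^\lambda,h_{t_0}\rangle$ and $Y_z=\{\langle\nu_z^\lambda,h_k\rangle\}_{k\in\mathbb Z}$. On $J$, the kernel $h_{t_0}$ differs from $\psi(t_0-\cdot)$ by a smooth function. By (15) and (16), for small λ,
$$|X_{z^+}-X_z|\ge c|b_+|A\lambda^d-C\ge c_1\lambda^{d-r}.$$
Given a large $M$, choose λ so that $c_1\lambda^{d-r}=5M$.

*c) Step 3—Probability of a cluster:* Map each $D_j$ into the space of impulses by $(y,a)\mapsto(t_0-\lambda y,Aa)$. In the coordinates $(y,a)$, the Poisson intensity becomes $c_\alpha\lambda A^{-\alpha}a^{-1-\alpha}dy\,da$. Let $\mathcal A$ be the event that each of the $K$ image rectangles contains exactly one impulse. Then
$$P(\mathcal A)\ge c(\lambda A^{-\alpha})^K\ge c\lambda^{K(r\alpha+1)}\ge cM^{-\kappa}.\tag{17}$$
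Given $\mathcal A$, the parameter $z$ has a density on $D$ that is independent of λ and bounded below. The same is true in moment coordinates.

Let $x^0$ be the process obtained by deleting all impulses in these rectangles, and let $Y^0$ be its samples. This process is independent of the deleted impulses, and it equals $x$ with probability $1-o(1)$. On $\mathcal A$,
$$Y=Y^0+Y_z,\qquad x(t_0)=x^0(t_0)+X_z.$$

*d) Step 4—Two-point argument:* By (16) and Proposition 3, the laws of $Y^0+Y_z$ and $Y^0+Y_{z^+}$ are within total variation distance $\frac14+o(1)$, uniformly over $U$. Define
$$\pi(z)=P\big(|\tilde x(Y^0+Y_z)-x^0(t_0)-X_z|>M\big).$$
Let $E_z$ be the set of sample sequences on which $|\tilde x-X_z|\le2M$. Since $P(|x^0(t_0)|>M)=o(1)$, we have
$$P(Y^0+Y_z\in E_z)\ge1-\pi(z)-o(1),$$
and similarly for $z^+$. The sets $E_z$ and $E_{z^+}$ are disjoint, so these two probabilities add up to at most $\frac54+o(1)$. Hence $\pi(z)+\pi(z^+)\ge\frac12$ for all large $M$, uniformly in $z$ and in the estimator.

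Integrate this inequality over $U$. The map $z\mapsto z^+$ is a translation in moment coordinates, and the conditional density is bounded below. Therefore,
$$P(|x(t_0)-\tilde x|>M\mid\mathcal A)\ge c.$$
Combining this with (17) completes the proof. ∎
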